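\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\Cov}{\mathcal{C}(\epsilon,I_K)}

\title{\textbf{\Large Covering numbers for isotropic positive definite kernels by rounding Fourier coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\parbox{13cm}{\small\textbf{Abstract:} Jord\~ao and Gonzalez estimated the covering numbers of the unit ball of the reproducing kernel Hilbert space of an isotropic kernel on the sphere, for geometric and for polynomial decay of the Schoenberg coefficients. We give a short proof of both of their theorems. A single grid of polynomials serves as a net and, after rescaling, as a separated set, so every bound comes from counting the integers in an interval. In the geometric case this count also gives the exact asymptotic constant.}
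\end{center}

\section{Introduction}

Kolmogorov's $\epsilon$-entropy measures the information needed to describe the members of a class of functions up to an error $\epsilon$. For the unit ball of a reproducing kernel Hilbert space (RKHS) it enters the error analysis of kernel methods, where explicit constants matter (\cite{SF}). Jord\~ao and Gonzalez (\cite{JG}) found such constants for isotropic kernels on the sphere, following the scheme used by K\"uhn (\cite{Kuhn}) for the Gaussian kernel. Their upper bounds split an operator into two parts, compute the norms and apply a volume estimate. Their lower bounds use a factorization through $L^2$, a determinant inequality and an optimization over the degree. The same operator estimates appear in the extensions to two-point homogeneous spaces (\cite{GJ}) and compact Lie groups (\cite{ARG}). Related general results rest on the dual Sudakov inequality and the entropy of ellipsoids (\cite{Tak}), or on volume comparisons (\cite{AB}).

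In this note we replace those tools by one count, Lemma \ref{count}, whose proof needs only the addition formula and the Cauchy--Schwarz inequality. The idea of placing coefficients on a grid is classical: Kolmogorov and Tikhomirov (\cite{KT}) and Vitushkin (\cite{Vit}) used it for analytic functions. Our contribution is to observe that on the sphere it gives all four estimates of the two main theorems of \cite{JG}, including those for polynomial decay, with better constants.

We first fix the setting. Let $d\geq2$, and let $\|\cdot\|_2$ be the $L^2$ norm for the normalized surface measure on the unit sphere $\Sd\subset\mathbb{R}^{d+1}$, so that $\|\cdot\|_2\leq\|\cdot\|_\infty$. Let $S_{k,1},\dots,S_{k,\tau_k}$ be a real orthonormal basis of the spherical harmonics of degree $k$. We use two standard facts (\cite[Chapter 2]{Mor}), the dimension formula and the addition formula:
\begin{equation}\label{add}
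\tau_k=\frac{(2k+d-1)(k+d-2)!}{k!\,(d-1)!},\qquad
\sum_{j=1}^{\tau_k}S_{k,j}(x)S_{k,j}(y)=\tau_kP_k^d(x\cdot y).
\end{equation}
Here $P_k^d$ is the Legendre polynomial, normalized by $P_k^d(1)=1$. In particular $\sum_jS_{k,j}(x)^2=\tau_k$. By Schoenberg's theorem (\cite{Sch}), the continuous isotropic positive definite kernels on $\Sd$ are the functions
\begin{equation}\label{kernel}
K(x,y)=\sum_{k=0}^\infty a_kP_k^d(x\cdot y),\qquad a_k\geq0,\quad \sum_{k=0}^\infty a_k<\infty .
\end{equation}
The RKHS $\mathcal{H}_K$ is the unique Hilbert space of functions on $\Sd$ that contains every $K(\cdot,y)$ and in which $f(y)=\langle f,K(\cdot,y)\rangle_K$ (\cite{Aro}). Let $B_K$ be its closed unit ball and $I_K:\mathcal{H}_K\to C(\Sd)$ the embedding. The \emph{covering number} $\Cov$ is the least number of closed balls of radius $\epsilon$ in $(C(\Sd),\|\cdot\|_\infty)$ whose union contains $B_K$.

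The first theorem concerns geometric decay.

\begin{thm}[{\cite[Theorem 1.1]{JG}}]\label{geo}
Let $K$ be as in \eqref{kernel}, and suppose that $0<\delta a_{k-1}<a_k\leq\theta a_{k-1}$ for all $k\geq1$, where $\delta,\theta\in(0,1)$. Then
\begin{align*}
\frac{(2d)^d}{d!\,(d+\ln(1/\delta)-1)^d(d+1)^{d+1}}
&\leq\liminf_{\epsilon\to0^+}\frac{\ln\Cov}{[\ln(1/\epsilon)]^{d+1}}\\
&\leq\limsup_{\epsilon\to0^+}\frac{\ln\Cov}{[\ln(1/\epsilon)]^{d+1}}
\leq\frac{2^{d+2}}{d!\,[\ln(1/\theta)]^d}.
\end{align*}
\end{thm}

The second concerns polynomial decay.

\begin{thm}[{\cite[Theorem 1.2]{JG}}]\label{pol}
Let $K$ be as in \eqref{kernel}, and suppose that $c_2k^{-\rho}\leq a_k\leq c_1k^{-\beta-d}$ for all $k\geq1$, where $\beta,c_1,c_2>0$ and $\rho>1$. Then
\begin{gather*}
\limsup_{\epsilon\to0^+}\frac{\ln\Cov}{(1/\epsilon)^{2d/(\beta+d-1)}\ln(1/\epsilon)}
\leq\frac4{d!}\left(\frac{4c_1}{\beta+d-1}\right)^{d/(\beta+d-1)},\tag{I}\\
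\ln\sqrt{a_0}+\frac{2(\rho+d-1)}{e\,d^2(d-1)!}\left(\frac{c_2}2\right)^{d/(\rho+d-1)}
\leq\liminf_{\epsilon\to0^+}\frac{\ln\Cov}{(1/\epsilon)^{d/[2(\rho+d-1)]}}.\tag{II}
\end{gather*}
\end{thm}

Our proof gives the optimal constants in Theorem \ref{geo} and shows that the lower limit in (II) is $+\infty$. It does not use the standing assumption of \cite{JG} that $\{a_k\}$ is monotone.

We write $f\approx g$ when $f/g\to1$, and $\ln^+u=\ln\max\{1,u\}$. Implied constants never depend on $\epsilon$, $k$ or $m$. Section \ref{rkhs} describes $B_K$. Section \ref{estimates} contains the count, followed by the proofs of the two theorems in Subsections \ref{sub1} and \ref{sub2}. Section \ref{asym} records consequences that are not needed for these proofs.

\section{The RKHS and its unit ball}\label{rkhs}

Put
\[
b_k=\sqrt{a_k/\tau_k},\qquad t_m=\Big(\sum_{k>m}a_k\Big)^{1/2},\qquad n_m=\sum_{k=0}^m\tau_k .
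\]
By \eqref{add}, $\tau_k\approx2k^{d-1}/(d-1)!$. Summing once and then again gives
\begin{equation}\label{dims}
n_m\approx\frac{2m^d}{d!},\qquad
\sum_{k=0}^m(m-k)\tau_k=n_0+\dots+n_{m-1}\approx\frac{2m^{d+1}}{(d+1)!}.
\end{equation}

The following description of $B_K$ is standard. We include the proof for completeness.

\begin{prop}\label{ball}
The ball $B_K$ consists of the functions $f_c=\sum_{k,j}b_kc_{k,j}S_{k,j}$ with $\sum_{k,j}c_{k,j}^2\leq1$. For such a function, the terms with $k>m$ have a sum of supremum norm at most $t_m$.
\end{prop}

\begin{proof}
We may omit the indices with $a_k=0$. For $c\in\ell^2$, the Cauchy--Schwarz inequality and \eqref{add} give
\[
\sum_{k>m}\sum_j|b_kc_{k,j}S_{k,j}(x)|\leq\|c\|_{\ell^2}\Big(\sum_{k>m}b_k^2\tau_k\Big)^{1/2}=\|c\|_{\ell^2}\,t_m .
\]
This is the tail bound, and it shows that the series converges uniformly. The map $c\mapsto f_c$ is injective by orthogonality, so its range is a Hilbert space with the inner product of $\ell^2$. The sequence $c(y)=(b_kS_{k,j}(y))$ lies in $\ell^2$ and satisfies $f_{c(y)}=K(\cdot,y)$ and $\langle c,c(y)\rangle_{\ell^2}=f_c(y)$. Hence this space is $\mathcal{H}_K$.
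\end{proof}

\section{Estimates for the covering numbers}\label{estimates}

All the estimates follow from the next lemma by a choice of $m$.

\begin{lem}\label{count}
Let $\epsilon>0$, let $m\geq0$ be an integer, and put $n=n_m$. Then
\begin{align}
\ln\Cov&\leq\sum_{k=0}^m\tau_k\ln\Big(1+\frac{4nb_k}{\epsilon}\Big)\qquad\text{if }t_m\leq\epsilon/2,\label{up}\\
\ln\Cov&\geq\sum_{k=0}^m\tau_k\ln^+\frac{\sqrt{a_k}}{3n\epsilon}.\label{low}
\end{align}
\end{lem}

\begin{proof}
For $h>0$, let $G_h$ be the set of polynomials
\[
g=\sum_{k=0}^m\sum_{j=1}^{\tau_k}g_{k,j}S_{k,j},\qquad g_{k,j}\in h\mathbb{Z}\cap[-b_k,b_k].
\]
Each $g_{k,j}$ takes $1+2\lfloor b_k/h\rfloor$ values. This number lies between $\max\{1,b_k/h\}$ and $1+2b_k/h$, so
\begin{equation}\label{size}
\sum_{k=0}^m\tau_k\ln^+(b_k/h)\leq\ln\#G_h\leq\sum_{k=0}^m\tau_k\ln(1+2b_k/h).
\end{equation}

\emph{The grid is a net.} Take $h=\epsilon/(2n)$ and $f_c\in B_K$. Discard the terms with $k>m$, and round each of the $n$ remaining coefficients $b_kc_{k,j}\in[-b_k,b_k]$ towards zero to a multiple of $h$. The result is some $g\in G_h$. By Proposition \ref{ball}, the Cauchy--Schwarz inequality and \eqref{add},
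\[
|f_c(x)-g(x)|\leq t_m+h\sum_{k\leq m}\sum_j|S_{k,j}(x)|\leq t_m+hn\leq\epsilon .
\]
Thus $\Cov\leq\#G_h$, and \eqref{size} gives \eqref{up}.

\emph{The rescaled grid is separated.} Take $h=3\sqrt n\,\epsilon$. If $g\in G_h$, then $g/\sqrt n=f_c$ for a sequence $c$ with at most $n$ nonzero entries, each of modulus at most $1/\sqrt n$. So $g/\sqrt n\in B_K$. Distinct $g,g'\in G_h$ satisfy $\|g-g'\|_\infty\geq\|g-g'\|_2\geq h$. The functions $g/\sqrt n$ are therefore at least $3\epsilon$ apart, and no ball of radius $\epsilon$ contains two of them. Thus $\Cov\geq\#G_h$. Since $\tau_k\leq n$, we have $b_k/h\geq\sqrt{a_k}/(3n\epsilon)$, and \eqref{size} gives \eqref{low}.
\end{proof}

In the proofs below, $\epsilon$ is small, $m=m(\epsilon)\to\infty$ as $\epsilon\to0^+$, and $n=n_m$.

\subsection{Proof of Theorem \ref{geo}}\label{sub1}

For $0<q<1$, put
\[
\gamma(q)=\frac{2^{d+1}}{(d+1)!\,[\ln(1/q)]^d}.
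\]
If $m\approx2\ln(1/\epsilon)/\ln(1/q)$, then \eqref{dims} gives $n\ln(3n)=o(m^{d+1})$ and, for either sign,
\begin{equation}\label{main}
\frac{\ln(1/q)}2\sum_{k=0}^m(m-k)\tau_k\pm n\ln(3n)
\approx\frac{\ln(1/q)\,m^{d+1}}{(d+1)!}\approx\gamma(q)[\ln(1/\epsilon)]^{d+1}.
\end{equation}

\begin{prop}\label{geoup}
If $a_k\leq A\theta^k$ for all $k\geq0$, with $A>0$ and $0<\theta<1$, then
\[
\limsup_{\epsilon\to0^+}\frac{\ln\Cov}{[\ln(1/\epsilon)]^{d+1}}\leq\gamma(\theta).
\]
\end{prop}

\begin{proof}
Let $m$ be the least integer with $A\theta^m/(1-\theta)\leq\epsilon^2/4$. Then $t_m\leq\epsilon/2$ and $m\approx2\ln(1/\epsilon)/\ln(1/\theta)$. For $k\leq m$ we have $b_k\leq\sqrt{a_k}\leq(\epsilon/2)\theta^{-(m-k)/2}$, so $1+4nb_k/\epsilon\leq3n\,\theta^{-(m-k)/2}$. By \eqref{up}, $\ln\Cov$ is at most the left side of \eqref{main} with $q=\theta$ and the plus sign.
\end{proof}

\begin{prop}\label{geolow}
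If $a_k\geq A\delta^k$ for all $k\geq0$, with $A>0$ and $0<\delta<1$, then
\[
\liminf_{\epsilon\to0^+}\frac{\ln\Cov}{[\ln(1/\epsilon)]^{d+1}}\geq\gamma(\delta).
\]
\end{prop}

\begin{proof}
Let $m$ be the largest integer with $A\delta^m\geq\epsilon^2$, so that $m\approx2\ln(1/\epsilon)/\ln(1/\delta)$. For $k\leq m$ we have $\sqrt{a_k}\geq\epsilon\,\delta^{-(m-k)/2}$. By \eqref{low}, $\ln\Cov$ is at least the left side of \eqref{main} with $q=\delta$ and the minus sign.
\end{proof}

Under the hypothesis of Theorem \ref{geo}, both propositions apply with $A=a_0$. The upper and lower constants in that theorem are, respectively,
\[
2(d+1)\gamma(\theta)>\gamma(\theta)\qquad\text{and}\qquad
\frac{\gamma(\delta)}2\left(\frac d{d+1}\cdot\frac{\ln(1/\delta)}{\ln(1/\delta)+d-1}\right)^d<\gamma(\delta).
\]
This proves Theorem \ref{geo}.\qed

\subsection{Proof of Theorem \ref{pol}}\label{sub2}

\begin{prop}\label{polup}
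Suppose that $a_k\leq c_1k^{-\beta-d}$ for all large $k$, with $\beta,c_1>0$, and put $s=\beta+d-1$. Then
\[
\limsup_{\epsilon\to0^+}\frac{\ln\Cov}{(1/\epsilon)^{2d/s}\ln(1/\epsilon)}
\leq\Big(1+\frac1s\Big)\frac2{d!}\Big(\frac{4c_1}s\Big)^{d/s}.
\]
\end{prop}

\begin{proof}
Let $m=\lceil(4c_1/(s\epsilon^2))^{1/s}\rceil$. Then $t_m^2\leq c_1\int_m^\infty u^{-s-1}\,du\leq\epsilon^2/4$. Since $\tau_kb_k=\sqrt{\tau_ka_k}=O(k^{-1/2})$, we have $\sum_{k\leq m}\tau_kb_k=O(\sqrt m)=O(\epsilon^{-1/s})$. By \eqref{up} and the concavity of the logarithm, with weights $\tau_k/n$,
\[
\ln\Cov\leq n\ln\Big(1+\frac4\epsilon\sum_{k=0}^m\tau_kb_k\Big)\leq n\Big[\Big(1+\frac1s\Big)\ln(1/\epsilon)+O(1)\Big].
\]
Finally, $n\approx(2/d!)(4c_1/s)^{d/s}(1/\epsilon)^{2d/s}$ by \eqref{dims}.
\end{proof}

\begin{prop}\label{pollow}
If $a_k\geq c_2k^{-\rho}$ for all $k\geq1$, with $c_2>0$ and $\rho>1$, then
\[
\liminf_{\epsilon\to0^+}\frac{\ln\Cov}{(1/\epsilon)^{2d/(\rho+2d)}}>0 .
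\]
\end{prop}

\begin{proof}
By \eqref{dims} there is $\eta>0$, independent of $m$, such that $\sqrt{a_k}/(3n_m)\geq e\,\eta\,m^{-d-\rho/2}$ whenever $1\leq k\leq m$. Take $m=\lfloor(\eta/\epsilon)^{2/(\rho+2d)}\rfloor$. Then the logarithms in \eqref{low} with $k\geq1$ are all at least $1$, so $\ln\Cov\geq n-1\approx(2/d!)(\eta/\epsilon)^{2d/(\rho+2d)}$.
\end{proof}

Since $s>d-1\geq1$, we have $1+1/s<2$, and Proposition \ref{polup} gives (I). Since $\rho+2d<4(\rho+d-1)$, the exponent in Proposition \ref{pollow} is strictly larger than $d/[2(\rho+d-1)]$. The lower limit in (II) is therefore $+\infty$. This proves Theorem \ref{pol}.\qed

\section{Asymptotic constants and final comments}\label{asym}

Propositions \ref{geoup} and \ref{geolow} involve the same function $\gamma$, so they determine the asymptotic constant.

\begin{cor}\label{exact}
Let $K$ be as in \eqref{kernel}, with all $a_k>0$ and $a_k^{1/k}\to q\in(0,1)$. Then
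\[
\ln\Cov\approx\frac{2^{d+1}}{(d+1)!\,[\ln(1/q)]^d}\,[\ln(1/\epsilon)]^{d+1}\qquad\text{as }\epsilon\to0^+.
\]
\end{cor}

\begin{proof}
The two propositions apply, with suitable constants $A$, whenever $0<\delta<q<\theta<1$. Let $\delta$ and $\theta$ tend to $q$.
\end{proof}

This is a spherical counterpart of the classical formulas for analytic functions in \cite{KT,Vit}. Taking $a_k=q^k$ with $\delta<q\leq\theta$ shows that $\gamma(\delta)$ and $\gamma(\theta)$ are the best possible constants under the hypothesis of Theorem \ref{geo}. The corollary also covers $a_k=q^k\tau_k$ for every $q\in(0,1)$. For these kernels, \cite[Proposition 3.6]{GJ} gives non-matching bounds when $q<1/(d+3)$.

In \cite[Theorem 4.1]{GJ} the factor $4/d!$ in (I) is lowered to $2/d!$. The grid gives this too. In the proofs of \eqref{up} and Proposition \ref{polup}, take $h=\epsilon/(4n)$ and $m=\lceil(16c_1/(9s\epsilon^2))^{1/s}\rceil$, so that $t_m\leq3\epsilon/4$. The bound in Proposition \ref{polup} is then multiplied by $(4/9)^{d/s}$, and $(1+1/s)(4/9)^{d/s}\leq(16e/81)^{1/s}<1$. We make no claim of optimality for the exponents in the polynomial case. For sharp orders on Sobolev classes, obtained by deeper methods, see \cite{Kus}.

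\medskip
\noindent\textsc{Keywords}: isotropic kernel; metric entropy; spherical harmonics.

\smallskip
\noindent\textsc{MSC}: 41A46; 46E22; 47B06.

\end{document}
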